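# A Short Proof of Completeness for Counterfactual Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

Some counterfactual distributions can be sampled by experiment, although each unit passes through each causal mechanism only once. Raghavan and Bareinboim (2025) call such distributions *realizable*. Their main theorem states that the algorithm CTF-REALIZE decides realizability for every causal diagram and action set. We give a short, self-contained proof of this theorem. We treat a measurement as one more edge of the diagram, so that every randomization becomes a set of edges and every requirement of a query becomes a label on one edge. One wrong label yields two deterministic models that the experiment cannot tell apart. If some experiment has all labels right, the algorithm's tags can be read off from it, so they cannot conflict. No reduction to smaller graphs or queries is needed.

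## 1 Introduction

The *Pearl Causal Hierarchy* sorts the distributions of a causal system into observational ($\mathcal L_1$), interventional ($\mathcal L_2$) and counterfactual ($\mathcal L_3$) layers (Bareinboim et al., 2022). Observation and randomized trials give samples from the first two. Part of the third is also within reach. Recording a unit's natural decision $X$ while enforcing a decision $x$ gives a sample from $P(Y_x,X)$ (Bareinboim et al., 2015). By contrast, $P(Y_x,Y_{x'})$ would require running the mechanism of $Y$ twice.

Raghavan and Bareinboim (2025), hereafter RB, locate the boundary with their algorithm CTF-REALIZE (RB, Thm. 3.5). Their framework has since been used for graphical models (Yang and Bareinboim, 2025), identification (Raghavan and Bareinboim, 2026) and bandits (Park and Lee, 2026).

The only proof we know for general action sets is the original one (RB, App. D.2). It has three lemmas and an induction on the size of the diagram. The inductive step deletes a variable from the query, projects it out of the graph, and compares the conflicts found by two runs of the algorithm. A second such induction gives a graphical criterion. This raises the question we address: *can one see directly why the algorithm succeeds whenever any experiment does?*

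The paper answers it as follows.

- In Sec. 2 we add a *readout edge* to each variable (Def. 2.3). The two kinds of randomization then obey a single rule.
- In Sec. 3 we state the theorem (Thm. 3.3), whose proof replaces RB's induction by one identity for the tags. The proof also supplies explicit counter-models for necessity, which RB's argument (their Lemma D.6) does not exhibit.
- In Sec. 4 we recover the graphical criterion (Cor. 4.1).

The theorem, the algorithm and the criterion are RB's. Our contribution is the proof, given in full in App. C. It uses none of their lemmas.

**Preliminaries.** A structural causal model (SCM) $\mathcal M$ generates each observable $V\in\mathbf V$ by a mechanism $f_V(\mathbf{Pa}_V,\mathbf U_V)$, where a unit's exogenous values $\mathbf u$ have law $P(\mathbf u)$ (Pearl, 2009). Its diagram $\mathcal G$ is acyclic. Each observable has a finite domain with at least two values, two of which we name $0$ and $1$.

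A mechanism may ignore some of its arguments. Hence any choice of functions $f_V(\mathbf{Pa}_V)$ gives an SCM compatible with $\mathcal G$, which we call *deterministic*. App. A shows that imposing positivity would change nothing.

The graph $\mathcal G_{\overline{\mathbf T}}$ omits the edges into $\mathbf T$, and $\mathcal G_{\underline{\mathbf T}}$ omits the edges out of $\mathbf T$. For $W\notin\mathbf T$, the potential response $W_{\mathbf t}(\mathbf u)$ is the value of $W$ when each $X\in\mathbf T$ is held at its value $t_X$ in $\mathbf t$. A query $Q=P(\mathbf W_\star)$ is the joint law of a finite list $\mathbf W_\star$ of such *terms*, evaluated at the same $\mathbf u$.

## 2 Data-collection procedures as sets of edges

We first recall RB's setting.

**Definition 2.1** (Physical actions; RB, Defs. 2.1, 2.3).

1. SELECT draws a new unit at random.
2. READ$(V)$ measures $V$ on that unit.
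3. RAND$(X)$ replaces $f_X$ by a random draw. The children of $X$ and READ$(X)$ all see the draw.
4. CTF-RAND$(X\to\mathbf C)$, for a nonempty set $\mathbf C$ of children of $X$, feeds a random draw to the mechanisms of $\mathbf C$ in place of $X$. The other children's inputs and READ$(X)$ are left alone.

Draws have full support on the domain of $X$. An action set $\mathbb A$ consists of SELECT, every READ, and some randomizations. $\blacksquare$

**Assumption 2.2** (Rules of experimentation; RB, Assumption 3.1 and Remarks E.6, E.5, D.3).

1. A unit undergoes each mechanism at most once.
2. If CTF-RAND$(X\to\mathbf C)$ and CTF-RAND$(X\to\mathbf C')$ are both in $\mathbb A$, then $\mathbf C$ and $\mathbf C'$ are disjoint or nested.
3. Where randomizations of $X$ overlap, a smaller CTF-RAND overrides a larger one, and any CTF-RAND overrides RAND$(X)$.
4. The agent is exogenous. Its actions, including discarding a unit, may depend on its own draws but not on data about the unit. $\blacksquare$

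RAND$(X)$ differs from a CTF-RAND on all children of $X$ only in that it also reaches the measurement. We therefore treat the measuring device as another child.

**Definition 2.3** (Readout edge). Add to $\mathcal G$ a node $\bullet$ and an edge $V\to\bullet$ for each $V\in\mathbf V$. Identify CTF-RAND$(X\to\mathbf C)$ with the edge set $\{X\to C: C\in\mathbf C\}$. Identify RAND$(X)$ with the set of all directed edges out of $X$, including $X\to\bullet$. Let $\mathcal R$ be the family of edge sets obtained from the randomizations in $\mathbb A$. $\blacksquare$

Rules 2 and 3 now say that *members of $\mathcal R$ that intersect are nested, and on each edge the smallest performed member containing it prevails.*

**Definition 2.4** (Design). A *design* $\sigma$ specifies which members of $\mathcal R$ are performed and the value drawn for each. For a nonempty set $S$ of edges, let

$$
\sigma[S]=\begin{cases}\text{the value of the smallest performed member containing } S,&\text{if there is one},\\ \mathsf{nat},&\text{otherwise.}\end{cases}
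$$

For a single edge $e$, write $\sigma[e]=\sigma[\{e\}]$. $\blacksquare$

Under $\sigma$, an edge $e$ out of $X$ *carries* the output of $f_X$ if $\sigma[e]=\mathsf{nat}$, and carries the value $\sigma[e]$ otherwise. Each mechanism is applied to $\mathbf u$ and to what its incoming edges carry. READ$(V)$ returns what $V\to\bullet$ carries.

On the edges of $\mathcal G$, this is an *edge intervention* in the sense of Shpitser and Tchetgen Tchetgen (2016); see also the expanded graphs of Robins et al. (2020). The readout edge is a variant of the node splitting of Richardson and Robins (2013), which separates a variable's natural value from the value it passes on.

## 3 Realizability and completeness

**Definition 3.1** (Realizability; RB, Defs. 3.3, 3.4). $Q=P(\mathbf W_\star)$ is *realizable* given $\mathbb A$ and $\mathcal G$ if some sequence of actions from $\mathbb A$ produces, from one unit, a vector with law $P^{\mathcal M}(\mathbf W_\star)$ in every SCM $\mathcal M$ compatible with $\mathcal G$. $\blacksquare$

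By Assumption 2.2, such a procedure subjects the retained unit to a design. The design may be random, but it is independent of $\mathbf u$ and its law does not depend on $\mathcal M$. We allow the output to be any function, possibly randomized, of the design and the readings. The algorithm below uses one design and raw readings, so the theorem also holds if this extra freedom is withheld.

Next we list what a query asks of a design. RB's three conditions [i]–[iii] take a single form.

**Definition 3.2** (Demand). A *demand* $(e,\ell)$ is an edge with a label, and $\sigma$ *meets* it if $\sigma[e]=\ell$. A term $W_{\mathbf t}$ places a demand on $W\to\bullet$ and on every edge that lies on a directed path to $W$ in $\mathcal G_{\overline{\mathbf T}}$. For such an edge out of $X$, the label is $t_X$ if $X\in\mathbf T$, and $\mathsf{nat}$ otherwise. The demands of $Q$ are those of its terms. $\blacksquare$

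In this notation, RB's algorithm and its subroutine read as follows. App. B matches the steps to their pseudocode.

> **Algorithm 1: CTF-REALIZE$(Q,\mathcal G,\mathbb A)$**
>
> 1. SELECT a new unit.
> 2. For each $X\in\mathbf V$, in topological order:
>    - (a) For each demand $(e,\ell)$ of $Q$ on an edge out of $X$:
>      - if $\ell$ is a value, tag with $\ell$ the *smallest* member of $\mathcal R$ containing $e$, and FAIL if there is none;
>      - if $\ell=\mathsf{nat}$, tag with $\mathsf{nat}$ *every* member of $\mathcal R$ containing $e$.
>    - (b) FAIL if some member has two different tags.
>    - (c) Perform each randomization of $X$ that is tagged with a value. If a draw differs from its tag, discard the unit and go to Step 1.
>    - (d) READ$(X)$ and record the result for each term of the form $X_{\mathbf t}$.
> 3. Return the recorded vector.

**Example 1 (Nested randomizations).** Take $Y\leftarrow X\to Z$, and let $\mathcal R$ consist of $a=\{X\to Y,\,X\to Z\}$ and $b=\{X\to Z\}$. For $P(Y,Z_x)$, the algorithm tags $a$ with $\mathsf{nat}$ and $b$ with $x$, and returns a sample. For $P(Y_x,Z)$, it tags $a$ with both $x$ and $\mathsf{nat}$, and fails. $\blacksquare$

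**Theorem 3.3** (Correctness and completeness; RB, Thm. 3.5). *For every diagram $\mathcal G$, action set $\mathbb A$ and query $Q$, CTF-REALIZE$(Q,\mathcal G,\mathbb A)$ returns a sample if and only if $Q$ is realizable given $\mathbb A$ and $\mathcal G$. In that case it halts with probability one, and its output has law $Q$.* $\blacksquare$

The reason is as follows. A design that meets the demands computes each term by that term's own equations (Lemma C.1). A design that misses a demand confuses two deterministic models (Lemma C.2). Finally, if $\sigma$ meets all demands, then every tag placed on a randomization $a$ equals $\sigma[a]$.

## 4 Application: the graphical criterion

Let $\mathbb A^\dagger(\mathcal G)$ be the action set whose randomizations are CTF-RAND$(X\to C)$, one for each directed edge of $\mathcal G$. Following Correa et al. (2021), let $An(W_{\mathbf t})$ consist of the potential responses $C_{\mathbf z}$ with $C\in An(W)_{\mathcal G_{\underline{\mathbf T}}}$ and regime $\mathbf z=\mathbf t\cap An(C)_{\mathcal G_{\overline{\mathbf T}}}$. Here a variable counts among its own ancestors. Let $An(\mathbf W_\star)$ be the union of these sets over all terms.

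**Corollary 4.1** (RB, Cor. 3.7). *$P(\mathbf W_\star)$ is realizable given $\mathbb A^\dagger(\mathcal G)$ and $\mathcal G$ if and only if no variable occurs in $An(\mathbf W_\star)$ under two different regimes.* $\blacksquare$

For instance, $P(Y_x,Y_{x'})$ is not realizable when $x\ne x'$ and $Y$ is a proper descendant of $X$. This is RB's form of the fundamental problem of causal inference (Holland, 1986).

## 5 Conclusion

A query is realizable exactly when one design puts the demanded label on every relevant edge. Deterministic models built along a single path witness the necessity of each label. CTF-REALIZE is complete because any suitable design determines all of its tags.

## References

- C. Avin, I. Shpitser and J. Pearl. Identifiability of path-specific effects. *IJCAI*, 2005.
- E. Bareinboim, J. D. Correa, D. Ibeling and T. Icard. On Pearl's hierarchy and the foundations of causal inference. In *Probabilistic and Causal Inference: The Works of Judea Pearl*. ACM, 2022.
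- E. Bareinboim, A. Forney and J. Pearl. Bandits with unobserved confounders: A causal approach. *NeurIPS*, 2015.
- J. D. Correa, S. Lee and E. Bareinboim. Nested counterfactual identification from arbitrary surrogate experiments. *NeurIPS*, 2021.
- P. W. Holland. Statistics and causal inference. *Journal of the American Statistical Association*, 81, 1986.
- M. W. Park and S. Lee. Generalizing causal decision-making: Markov equivalence, transportability and counterfactuals. arXiv:2611.14066, 2026.
- J. Pearl. *Causality*. Cambridge University Press, 2nd edition, 2009.
- A. Raghavan and E. Bareinboim. Counterfactual realizability. *ICLR*, 2025. Numbering follows arXiv:2503.11870.
- A. Raghavan and E. Bareinboim. Causal identification from counterfactual data: Completeness and bounding results. Technical Report R-144, Causal AI Lab, Columbia University, 2026.
- T. S. Richardson and J. M. Robins. Single world intervention graphs (SWIGs). Working Paper 128, CSSS, University of Washington, 2013.
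- J. M. Robins, T. S. Richardson and I. Shpitser. An interventionist approach to mediation analysis. arXiv:2008.06019, 2020.
- I. Shpitser and J. Pearl. Complete identification methods for the causal hierarchy. *Journal of Machine Learning Research*, 9, 2008.
- I. Shpitser and E. Tchetgen Tchetgen. Causal inference with a graphical hierarchy of interventions. *Annals of Statistics*, 44, 2016.
- H. Yang and E. Bareinboim. A hierarchy of graphical models for counterfactual inferences. *NeurIPS*, 2025.

# Appendices

## A Discussion

**Positivity.** One might admit only SCMs that have a positive observational law, or whose mechanisms depend on all their arguments. The theorem is unaffected.

Fix one such SCM $\mathcal N$ with diagram $\mathcal G$. Given a deterministic $\mathcal M$, let $\mathcal M^\varepsilon$ use, independently at each variable, the mechanism of $\mathcal N$ with probability $\varepsilon$ and that of $\mathcal M$ otherwise. Then $\mathcal M^\varepsilon$ inherits the diagram and the required properties from $\mathcal N$. It uses all the mechanisms of $\mathcal M$ with probability $(1-\varepsilon)^{|\mathbf V|}$. Letting $\varepsilon\to0$ shows that a procedure correct on every $\mathcal M^\varepsilon$ is correct on $\mathcal M$, which is all that App. C needs.

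**Limitations.** Like RB's proof, ours assumes an exogenous agent. The theorem is false without this assumption.

In Example 1, perform $a$ and $b$ with independent uniform draws, and read $X$. Keep the unit only if $a$ drew $x$ and $b$ drew the value read. The chance of keeping a unit does not depend on $\mathbf u$, and a kept unit shows $(Y_x(\mathbf u),Z(\mathbf u))$. So an agent who reacts to readings can sample $P(Y_x,Z)$, although CTF-REALIZE fails.

## B Details on the algorithm

Algorithm 1 corresponds to RB's pseudocode as follows.

- For $V\in\mathbf T$, their subroutine COMPATIBLE tags the smallest CTF-RAND that covers a relevant child, and falls back on RAND$(V)$. By Def. 2.3, this is the smallest member of $\mathcal R$ containing the edge.
- For $V\notin\mathbf T$, it tags as "Natural" every available CTF-RAND covering the child, and RAND$(V)$ if available. These are all the members containing the edge.
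- Lines 21–22 of their main routine fail if $V$ must be read while RAND$(V)$ must be performed. This is the demand $(V\to\bullet,\mathsf{nat})$. We test it before the draws at $V$, which does not affect whether a sample is returned.

Two points are implicit in the pseudocode.

First, an action tagged "Natural" is not performed, as their walk-through states (RB, App. C.2). So Lines 16–18 and 21 of the main routine concern value tags only.

Second, Lines 2–3 of COMPATIBLE do not name the graph in which children and ancestors are taken. We use $\mathcal G_{\overline{\mathbf T}}$, as the test that guards the call does. Using $\mathcal G$ would make the theorem false. Take $X\to Z\to Y$ together with $X\to Y$, the action set $\mathbb A^\dagger(\mathcal G)$, and the query $P(Y_z,Z_x)$. The edge $X\to Z$ would be tagged both $\mathsf{nat}$ and $x$. Yet fixing $X\to Z$ at $x$ and $Z\to Y$ at $z$ realizes the query, in agreement with RB's Cor. 3.7.

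## C Realizability proofs

### C.1 Proofs for Section 3

**Lemma C.1** (All demands met). *If $\sigma$ meets the demands of $W_{\mathbf t}$, then under $\sigma$, READ$(W)$ returns $W_{\mathbf t}(\mathbf u)$ for every compatible SCM and every $\mathbf u$.*

*Proof.* Let $\mathbf D$ be the set of ancestors of $W$ in $\mathcal G_{\overline{\mathbf T}}$ that are not in $\mathbf T$, including $W$. If $C\in\mathbf D$, every edge $X\to C$ bears a demand of $W_{\mathbf t}$. If $X\in\mathbf T$, that edge carries $t_X$. Otherwise $X\in\mathbf D$, and it carries the output of $f_X$. So the outputs on $\mathbf D$ satisfy the recursive equations that define $C_{\mathbf t}(\mathbf u)$ for $C\in\mathbf D$. In particular $f_W$ outputs $W_{\mathbf t}(\mathbf u)$, and $W\to\bullet$ carries this output. $\square$

The next lemma uses two models that differ along a path, a standard device in non-identifiability proofs (e.g., Avin et al., 2005; Shpitser and Pearl, 2008).

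**Lemma C.2** (One demand missed). *If $\sigma$ misses a demand of $W_{\mathbf t}$, there are deterministic compatible SCMs $\mathcal M_0,\mathcal M_1$ that give the same readings of all variables under $\sigma$, while $W_{\mathbf t}=0$ in $\mathcal M_0$ and $W_{\mathbf t}=1$ in $\mathcal M_1$.*

*Proof.* If the demand on $W\to\bullet$ is missed, then RAND$(W)$ is performed, so no edge carries the output of $f_W$. Let $f_W\equiv i$ in $\mathcal M_i$, and let all other mechanisms be $0$.

Otherwise, take a shortest path

$$X\to C_1\to\dots\to C_k=W$$

in $\mathcal G_{\overline{\mathbf T}}$ whose first edge bears a missed demand of $W_{\mathbf t}$, say with label $\ell$. No $C_j$ lies in $\mathbf T$, since each has an incoming edge in $\mathcal G_{\overline{\mathbf T}}$. So $W_{\mathbf t}$ demands $\mathsf{nat}$ on the later edges, and by minimality these demands are met.

The labels $\ell$ and $\sigma[X\to C_1]$ differ, and $X$ has at least two values. We can therefore choose a value $c$ of $X$ such that replacing $\mathsf{nat}$ by $c$ turns these two labels into distinct values $x$ and $x'$, respectively.

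In $\mathcal M_0$, let $f_X\equiv c$ and let all other mechanisms be $0$. Obtain $\mathcal M_1$ by changing only

$$f_{C_1}=\mathbf 1[X=x],\qquad f_{C_j}=\mathbf 1[C_{j-1}=1]\quad(2\le j\le k).$$

Under $do(\mathbf t)$ we have $X=x$: either $X\in\mathbf T$ and $x=t_X$, or $\ell=\mathsf{nat}$ and $x=c$. Hence $W_{\mathbf t}=1$ in $\mathcal M_1$, while $W_{\mathbf t}=0$ in $\mathcal M_0$.

Under $\sigma$, the first edge carries $x'\ne x$ and the later edges are natural. So every $f_{C_j}$ outputs $0$ in $\mathcal M_1$. All mechanisms then have the same outputs in the two models, and all readings agree. $\square$

**Proof of Theorem 3.3.** The tags depend only on $(Q,\mathcal G,\mathbb A)$. If they trigger FAIL, no sample is ever returned. If they do not, each unit is retained with the same positive probability, whatever its $\mathbf u$. The algorithm then returns with probability one, and the retained unit has law $P(\mathbf u)$.

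*Correctness.* Suppose the tags do not trigger FAIL. The design that is run meets each value demand, because the smallest member containing the edge is performed with that value. It meets each $\mathsf{nat}$ demand, because no member containing the edge is performed. By Lemma C.1 the output is $\mathbf W_\star(\mathbf u)$, which has law $Q$. Thus $Q$ is realizable.

*Completeness.* Suppose a procedure realizes $Q$. There are finitely many designs, so it uses some design $\sigma$ with positive probability. In a deterministic SCM, $Q$ is a point mass, so the output given $\sigma$ must almost surely be the true value of $\mathbf W_\star$. Two deterministic SCMs with the same readings under $\sigma$ must therefore agree on $\mathbf W_\star$. By Lemma C.2, $\sigma$ meets every demand.

In particular, every edge with a value demand lies in some member of $\mathcal R$, so Step 2(a) does not fail. For Step 2(b), we claim that

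$$\text{every tag placed on } a\in\mathcal R \text{ equals } \sigma[a].$$

Let the tag come from the demand $(e,\ell)$, so that $e\in a$ and $\sigma[e]=\ell$.

- If $\ell$ is a value, then $a$ is the smallest member containing $e$. By nesting, the members containing $e$ are exactly those containing $a$. So $\sigma[a]=\sigma[e]=\ell$.
- If $\ell=\mathsf{nat}$, then no performed member contains $e$, so none contains $a$. So $\sigma[a]=\mathsf{nat}$.

Hence no member receives two different tags, and the algorithm returns a sample. $\blacksquare$

### C.2 Proof for Section 4

**Proof of Corollary 4.1.** For $\mathbb A^\dagger(\mathcal G)$, the members of $\mathcal R$ are the single directed edges of $\mathcal G$. By Theorem 3.3, $Q$ is realizable if and only if no edge bears two different demands.

A variable $C$ occurs in $An(W_{\mathbf t})$ exactly when it has a directed path to $W$ with no vertex in $\mathbf T$. In that case $W_{\mathbf t}$ places a demand on every edge into $C$. The regime of $C$ is found by walking backwards from $C$ through the edges on which $W_{\mathbf t}$ demands $\mathsf{nat}$, and collecting the value demands at which the walk stops.

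If no edge bears two different demands, this walk is the same for every term whose ancestor set includes $C$. So $C$ has only one regime. Conversely, if two terms place different demands on $X\to C$, then $C$ occurs in both ancestor sets, under regimes that differ at $X$. $\blacksquare$
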